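# A SINGLE TREE WITH $O(c^{d+\varepsilon})$ TERMINAL NODES FOR $c$ CLASSES WITH ALGEBRAIC PAIRWISE BOUNDARIES IN FIXED DIMENSION $d$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An observation in $\mathbb R^d$ is to be assigned to one of $c$ classes. For each pair of classes there is a 2-class rule, described by a bounded number of polynomials of bounded degree. One binary decision tree is wanted which selects the class that wins all of its comparisons, whenever there is such a class. The dimension is fixed and $c$ is large. Superimposing the 2-class rules gives $O(c^{2d})$ terminal nodes.

It is shown that, for every $\varepsilon>0$, there is such a tree with polynomial tests of bounded degree, depth at most $(d+\varepsilon)\log_2c+O(1)$, and $O(c^{d+\varepsilon})$ terminal nodes. If the comparisons are transitive, eliminating the classes in random order gives the same size bound in expectation, using only the 2-class rules as tests. The exponent $d$ is optimal, already for attaining the exact Bayes risk of Gaussian classes. With a common covariance the optimal exponent is $\lceil d/2\rceil$, the upper bound in that case being due to Kaplan, Ramos and Sharir. It also follows that the overlay of a fixed number of minimization diagrams of $c$ semialgebraic $d$-variate functions, of bounded complexity and in general position, has $O(c^{d+\varepsilon})$ faces. This bound was known for two diagrams with $d\le3$.

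## I. INTRODUCTION

This chapter poses the problem and describes what was known about it. An outline and a list of results follow.

### 1.1 Statement of the Problem and Previous Work

Gelfand [1] extended Friedman's recursive partitioning rule [2] from two classes to $c$ classes. He argued for a single tree, partly because the intersections of the regions of several trees are too numerous to label. Each split in his tree discriminates between one pair of classes, and his consistency proof writes the $c$-class Bayes rule as a product of pairwise indicators. As in [2], functions of the measurements may be adjoined as "transgenerated" coordinates. His experiment compares trees on Gaussian classes by their numbers of terminal nodes.

This raises a basic question. Suppose that all the 2-class problems have been solved, and that polynomials are admitted as transgenerated coordinates. How large must a single tree be in order to combine the solutions?

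Two methods are immediate.

(1) The comparisons can be made one after another, by voting [3] or by elimination [4]. This takes at least $c-1$ tests for each observation.

(2) All $\binom c2$ boundaries can be superimposed. This gives a tree with $O(c^{2d})$ terminal nodes.

Better bounds have been sought in computational geometry, for comparisons that come from $c$ discriminant functions. The partition of $\mathbb R^d$ according to which functions are smallest is called a *minimization diagram*. The closest results are the following.

(1) Halperin and Sharir [5] and Sharir [6] proved that one diagram has $O(c^{d+\varepsilon})$ faces. A face count does not supply a tree, since the tests of a tree may cut a face into many pieces.

(2) Search structures of size $O(c^{d+\varepsilon})$ with polylogarithmic query time are known for $d\le3$ [7], [8]. For general $d$, the ray shooting structure of Agarwal, Aronov, Ezra and Zahl [9] has size $O(c^{d+1+\varepsilon})$.

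(3) The overlay of two diagrams has $O(c^{d+\varepsilon})$ faces for $d=2$ (Agarwal, Schwarzkopf and Sharir [10]) and $d=3$ (Koltun and Sharir [11]). For $k$ diagrams in general dimension, the lifting of [12] gives $O(c^{d+k-1+\varepsilon})$. To our knowledge the conjectured exponent $d$ has remained open for $d\ge4$, even when $k=2$.

(4) For linear discriminants, Kaplan, Ramos and Sharir [13] bounded the overlay of all the diagrams that arise when the functions are inserted in random order.

We obtain the exponent $d$ in every fixed dimension. The comparisons need not come from discriminant functions and need not be transitive.

### 1.2 Chapter-by-Chapter Summary

In Chapter 2, the tree is constructed. The main step is a weighting of the pairwise boundaries. A cell which contains winning points of a fraction $\varphi$ of the classes is crossed by roughly a fraction $\varphi^2$ of the boundaries, and possibly no more. This squaring accounts for the exponent $2d$. We show that one weighting replaces $\varphi^2$ by about $\varphi/2$ for all simple cells at once. Polynomial partitioning then yields the tree and the overlay bound.

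In Chapter 3, only the given 2-class rules are allowed as tests. The tree of Chapter 2 is used to count the terminal nodes produced by random elimination.

In Chapter 4, lower bounds are proved for trees which attain the Bayes risk of Gaussian classes.

In Chapter 5, the scope of the results and some remaining problems are discussed.

### 1.3 Contributions

In each statement the dimension and the complexity of the 2-class rules are fixed.

(1) The winner of the pairwise comparisons can be found by a tree with $O(c^{d+\varepsilon})$ terminal nodes, logarithmic depth, and polynomial tests of bounded degree (Corollary 2.1).

(2) If boundedly many functions tie at any point, a fixed number of minimization diagrams have an overlay with $O(c^{d+\varepsilon})$ faces. The minimizing functions can be found in $O(\log c)$ tests by a tree of that size (Corollary 2.2).

(3) For transitive comparisons, random elimination gives $O(c^{d+\varepsilon})$ terminal nodes in expectation (Theorem 3.1).

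(4) With tests of bounded complexity, attaining the Bayes risk of Gaussian classes takes $c^{d-o(1)}$ terminal nodes in the worst case, and $c^{\lceil d/2\rceil-o(1)}$ for a common covariance (Theorem 4.2).

## II. TREE GENERATION

This chapter contains the main construction. After the notation and the results to be quoted, we prove the weighting lemma, give the partitioning algorithm, and apply it to overlays.

### 2.1 Pairwise System and Binary Decision Tree Notation

We write $\log$ for the logarithm to base 2. A set has *complexity* at most $q$ if it is a Boolean combination of sign conditions on at most $q$ real polynomials of degree at most $q$. The complexity of a function is that of its graph. A quantity is *bounded* if it has a bound depending only on the fixed parameters, such as $d,q,\varepsilon$. No bound depends on the coefficients of the polynomials.

Each nonterminal node of a binary decision tree $T$ carries a subset of $\mathbb R^d$, called its *test*. An observation moves to one subnode or the other according to whether it lies in this set. A *polynomial test* is a set $\{P>0\}$. Two such tests determine the sign of $P$. The *region* of a node is the set of observations which reach it, and $|T|$ is the number of terminal nodes.

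Class $i$ has probability measure $\mu_i$, prior probability $\pi_i>0$, and misclassification loss $\ell_i>0$. The risk of a tree with labelled terminal nodes is

$$R(T)=\sum_{i=1}^c\ell_i\pi_i\,\mu_i\{x:T\text{ does not decide }i\text{ at }x\}. \tag{2.1}$$

A *pairwise system* of complexity $q$ consists of sets $H_{ij}\subset\mathbb R^d$, $1\le i<j\le c$, of complexity at most $q$. Class $i$ *beats* class $j$ at $x$ if $x\in H_{ij}$. Otherwise $j$ beats $i$. A class which beats all the others at $x$ is the *winner* at $x$. The system is *transitive* if the comparisons order the classes linearly at every $x$.

Let $Z_{ij}$ be the zero set of the product of the nonzero polynomials describing $H_{ij}$. This product is nonzero and has degree at most $q^2$. On a connected set which misses $Z_{ij}$, the comparison of $i$ and $j$ has a constant outcome.

**Example 2.1**

Let the classes have nondegenerate Gaussian densities $p_i$. Put $g_i=\ln(\ell_i\pi_ip_i)$ and $H_{ij}=\{g_i\ge g_j\}$. This is a transitive system of complexity 2, and its winner is a Bayes decision. If the covariances agree, the common quadratic term can be dropped and the $g_i$ become affine.

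We shall need a notion slightly more general than that of a winner. Let the classes be divided into at most $k$ *groups*, and let $K\ge1$ be an integer. A class *contends at* $x$ if fewer than $K$ classes of its own group beat it there. It *contends in* a set $\Delta$ if it contends at some point of $\Delta$. The number of classes contending in $\Delta$ is denoted by $N(\Delta)$. For $k=K=1$, to contend is to win.

The first three facts below are standard in real algebraic geometry [15]. In them the degrees and the number of variables are bounded, and $t\ge2$.

**(F1)** The sets on which $t$ polynomials on $\mathbb R^d$ have prescribed signs have $O(t^d)$ connected components in all.

**(F2)** A set defined by a first-order formula in $t$ polynomials can be described without quantifiers by $t^{O(1)}$ polynomials of bounded degree. Together with (F1), this implies that the sets obtained from one fixed formula by varying its parameters form a family of finite VC dimension.

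**(F3)** Cylindrical decomposition partitions $\mathbb R^d$ into $t^{O(1)}$ connected cells of bounded complexity, on each of which $t$ given polynomials have constant signs. On a cell which is not open, the projection that deletes a suitable coordinate is injective.

**(F4)** (Vapnik and Chervonenkis [16].) For a family of subsets of a finite set, the frequencies in an i.i.d. sample converge in probability to the true probabilities, uniformly over the family. The sample size needed for a given accuracy and confidence depends only on the VC dimension.

A *sign cell* of polynomials $P_1,\dots,P_s$ is one of the $2^s$ sets $\{\pm P_1>0,\dots,\pm P_s>0\}$.

**(F5)** (Guth [14].) There is $A=A(d,q)$ with the following property. Given $s\ge1$ and a finite list of zero sets of nonzero polynomials of degree at most $q^2$, there are nonzero polynomials $P_1,\dots,P_s$ of degree at most $A2^{s/d}$, each of whose sign cells meets at most a fraction $A2^{-s/d}$ of the list.

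Guth states his theorem for connected components and proves it in this form for sign cells; see also [9]. Repetitions in the list are harmless, since copies can be made distinct by adjoining a different point to each. Thus (F5) applies to any rational probability distribution on finitely many such zero sets.

### 2.2 Weighting the Pairwise Boundaries

The next lemma reduces the counting of classes to the counting of boundaries. The combination of the minimax theorem with a sample of bounded size is a familiar device, used for example by Moran and Yehudayoff [17]. Here it allows us to find many classes which contend in exactly the same places. The boundaries between such classes must pass through those places.

**Lemma 2.1**

Fix $d,q,s,D$ and $0<\delta\le1$. Let $\mathcal D$ be the family of all sign cells of $s$ polynomials of degree at most $D$. There is $c_0=c_0(d,q,s,D,\delta)$ such that the following holds. For every pairwise system of complexity $q$ with $c\ge c_0kK$, there is a rational probability distribution $w$ on the pairs $i<j$ such that

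$$\frac{N(\Delta)}c\le2\,w\{(i,j):Z_{ij}\cap\Delta\ne\emptyset\}+\delta\qquad\text{for all }\Delta\in\mathcal D. \tag{2.2}$$

**Proof**

Inequality (2.2) depends on $\Delta$ only through $N(\Delta)$ and the set of pairs whose $Z_{ij}$ meets $\Delta$. It is therefore enough to treat a finite family $\mathcal D_0\subset\mathcal D$ of representatives.

Consider the finite game in which one player chooses a pair $(i,j)$, the other chooses $\Delta\in\mathcal D_0$, and the first receives

$$2I(Z_{ij}\cap\Delta\ne\emptyset)-N(\Delta)/c,$$

where $I$ is the indicator. The payoffs are rational, so there are rational optimal strategies. By the minimax theorem it suffices to find, for each probability distribution $\lambda$ on $\mathcal D_0$, one pair such that

$$2\lambda\{\Delta:Z_{ij}\cap\Delta\ne\emptyset\}\ge E_\lambda N(\Delta)/c-\delta. \tag{2.3}$$

(a) *A bounded sample of cells.* The statement that a zero set meets a sign cell is a fixed first-order formula in the coefficients of the polynomials involved. By (F2), the sets $\{\Delta\in\mathcal D_0:Z_{ij}\cap\Delta\ne\emptyset\}$ form a family whose VC dimension is bounded in terms of $d,q,s,D$.

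Apply (F4) to this family, and Chebyshev's inequality to the single function $N(\Delta)/c\in[0,1]$. We obtain $m=m(d,q,s,D,\delta)$ and cells $\Delta_1,\dots,\Delta_m$ such that

$$\lambda\{\Delta:Z_{ij}\cap\Delta\ne\emptyset\}\ge\frac1m\sum_{t=1}^mI(Z_{ij}\cap\Delta_t\ne\emptyset)-\frac\delta4\qquad\text{for all }i<j, \tag{2.4}$$

$$\bar\varphi:=\frac1m\sum_{t=1}^m\frac{N(\Delta_t)}c\ge E_\lambda N(\Delta)/c-\frac\delta4. \tag{2.5}$$

(b) *Classes of the same type.* By (F1), each member of $\mathcal D$ has at most $b=b(d,s,D)$ connected components. Say that two classes have the same *type* if they are in the same group and contend in exactly the same components of each of $\Delta_1,\dots,\Delta_m$. There are at most $k2^{bm}$ types.

Call a type *large* if it has at least $4K$ members. Set $c_0=16\cdot2^{bm}/\delta$. The number of classes outside the large types is then at most $4Kk2^{bm}\le\delta c/4$.

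Let $\varphi_i$ be the fraction of the indices $t$ for which class $i$ contends in $\Delta_t$. This number lies in $[0,1]$, depends only on the type of $i$, and has mean $\bar\varphi$ over the classes. Hence there is a large type $U$ whose common value $\varphi$ satisfies

$$\varphi\ge\bar\varphi-\delta/4. \tag{2.6}$$

(c) *Boundaries within a type.* Put $n=|U|\ge4K$. Suppose the members of $U$ contend in $\Delta_t$. Then there is one component $W$ of $\Delta_t$ in which they all contend.

If $i,j\in U$ and $Z_{ij}$ misses $W$, one of the two classes loses to the other throughout $W$. A member of $U$ can suffer at most $K-1$ such losses, because it contends at some point of $W$. The number of pairs in $U$ whose $Z_{ij}$ misses $W$ is therefore at most

$$n(K-1)\le\frac12\binom n2.$$

So for each of these $\varphi m$ indices $t$, at least half the pairs in $U$ have $Z_{ij}\cap\Delta_t\ne\emptyset$. Averaging over the pairs, we find one pair for which this happens for at least $\varphi m/2$ indices. For that pair, (2.4)–(2.6) give

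$$2\lambda\{\Delta:Z_{ij}\cap\Delta\ne\emptyset\}\ge\varphi-\frac\delta2\ge E_\lambda N(\Delta)/c-\delta.$$

This is (2.3). ∎

The order of choice is important. One distribution $w$ serves for every cell in $\mathcal D$, so a partition may be chosen after $w$ is known.

### 2.3 Multiclass Partitioning Algorithm

Let $d\ge1$, $q$ and $\varepsilon>0$ be given, and let $A$ be as in (F5). Choose $s$ so large that

$$\rho:=(2A+1)2^{-s/d}<1,\qquad s+1\le(d+\varepsilon)\log(1/\rho). \tag{2.7}$$

This is possible because $\log(1/\rho)=s/d-\log(2A+1)$. Take $c_0$ from Lemma 2.1 with $D=A2^{s/d}$ and $\delta=2^{-s/d}$. None of these constants depends on $c$, $k$ or $K$.

**Partitioning Algorithm**

(i) If $d=0$ or $c<c_0kK$, return a terminal node.

(ii) Choose $w$ by Lemma 2.1. Apply (F5) to the $Z_{ij}$ with weights $w$, obtaining $P_1,\dots,P_s$. Put $P=P_1\cdots P_s$ and test whether $P^2>0$.

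(iii) Where $P\ne0$, make the $s$ tests $P_t>0$. In each sign cell $\Delta$, retain only the classes which contend in $\Delta$. Attach the tree generated for the system formed by those classes, or a terminal node if there are none.

(iv) Where $P=0$, determine which cell $W$ of a cylindrical decomposition for $P$ contains the observation. Let $\psi:\mathbb R^d\to\mathbb R^{d-1}$ delete a coordinate and be injective on $W$. Attach the tree generated in dimension $d-1$ for the system $H'_{ij}=\psi(H_{ij}\cap W)$, using the constants for that dimension and complexity. Its tests are applied to $\psi(x)$.

The groups and the value of $K$ are unchanged in the recursive calls. Recursion over a polynomial partition, with the zero set handled by projection, follows Agarwal, Matoušek and Sharir [18] and [9].

**Theorem 2.1**

For every $d,q$ and $\varepsilon>0$ there is $C=C(d,q,\varepsilon)$ with the following property. For every pairwise system of complexity $q$ on $\mathbb R^d$, every division into at most $k$ groups, and every $K\ge1$, there is a binary decision tree such that

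(1) all tests are polynomial tests of degree at most $C$;

(2) the depth is at most $(d+\varepsilon)\log c+C$;

(3) at most $CkK$ classes contend in the region of any terminal node.

**Proof**

We use induction on $d$. If $d=0$ the space is one point. When $n$ classes of a group contend there, counting their losses to each other gives $\binom n2\le n(K-1)$. Thus $n\le2K-1$, and a single terminal node suffices.

Let $d\ge1$, and consider first step (iv). Since $P$ is nonzero, no cell contained in its zero set is open, so $\psi$ exists by (F3). There are boundedly many cells, each of bounded complexity. A bounded number of polynomial tests of bounded degree therefore identifies $W$.

By (F2), the sets $H'_{ij}$ have complexity at most some $q'=q'(d,q,\varepsilon)$. Since $\psi$ is injective on $W$, every comparison at $x\in W$ has the same outcome as the corresponding comparison at $\psi(x)$. The induction hypothesis now shows that the branch $P=0$ satisfies (1) and (3), and has depth at most $(d-1+\varepsilon)\log c+C$, once $C$ is large enough in terms of $d,q,\varepsilon$. Fix such a $C$ with $C\ge\max(c_0,\,s+1,\,2sD)$.

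For the other branches we use induction on $c$. In step (i) there is nothing to prove. In step (iii), Lemma 2.1 and (F5) give

$$N(\Delta)\le(2A2^{-s/d}+\delta)c=\rho c \tag{2.8}$$

for every sign cell. If $N(\Delta)=0$, the branch ends at depth $s+1\le C$. Otherwise, by induction and (2.7), its depth is at most

$$s+1+(d+\varepsilon)\log(\rho c)+C\le(d+\varepsilon)\log c+C.$$

A class which contends at $x\in\Delta$ is retained. It still contends at $x$ in the smaller system, because deleting classes cannot add to its losses. Thus (3) passes from the attached tree to the whole tree. Property (1) is immediate. ∎

The risk of the 2-class rule $H_{ij}$ is

$$r_{ij}=\ell_i\pi_i\,\mu_i(\mathbb R^d\setminus H_{ij})+\ell_j\pi_j\,\mu_j(H_{ij}). \tag{2.9}$$

**Corollary 2.1**

Fix $d,q$ and $\varepsilon>0$. For every pairwise system of complexity $q$ there is a tree $T$ which decides for the winner at every point where there is one. It has polynomial tests of bounded degree, depth at most $(d+\varepsilon)\log c+O(1)$, and

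$$|T|=O(c^{d+\varepsilon}). \tag{2.10}$$

For arbitrary class distributions, $R(T)\le\sum_{i<j}r_{ij}$. For the Gaussian system of Example 2.1, $R(T)$ is the Bayes risk.

**Proof**

Take $k=K=1$ in Theorem 2.1. Each terminal node has a list of at most $C$ possible winners. A bounded number of further tests determines all comparisons within the list. Decide for the class which beats the rest of the list, and decide arbitrarily if there is none. A winner of the whole system belongs to the list and is selected. The depth bound gives (2.10).

An observation from class $i$ can be misclassified only if some class beats $i$ there. The union bound and (2.1) give the inequality for $R(T)$. In Example 2.1 a winner always exists and is a Bayes decision. ∎

### 2.4 Overlays of Several Classifiers

Let $F_1,\dots,F_k$ be families of real functions on $\mathbb R^d$, possibly partially defined, with $c$ members in all. Let $M_a(x)$ be the set of members of $F_a$ which are defined at $x$ and have the least value there. The *faces of the overlay* are the connected components of the sets on which $(M_1,\dots,M_k)$ is constant. The usual assumption of general position implies $|M_a(x)|\le d+1$.

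**Corollary 2.2**

Fix $d,q,k,K$ and $\varepsilon>0$. Suppose the functions have complexity at most $q$, and $|M_a(x)|\le K$ for all $a$ and $x$. Then

(1) a tree of depth $O(\log c)$, with $O(c^{d+\varepsilon})$ nodes and polynomial tests of bounded degree, determines $M_1(x),\dots,M_k(x)$;

(2) $\mathbb R^d$ can be partitioned into $O(c^{d+\varepsilon})$ connected cells of bounded complexity, on each of which all the $M_a$ are constant.

In particular, the overlay has $O(c^{d+\varepsilon})$ faces.

**Proof**

Regard the functions as classes and the families as groups. Give a function the value $+\infty$ outside its domain. Let the smaller value win each comparison, with ties resolved by index. By (F2) this is a pairwise system of bounded complexity. Every member of $M_a(x)$ contends at $x$.

Apply Theorem 2.1 with $\varepsilon/2$. At a terminal node, let $S$ be the bounded set of contending functions. On the region of that node, each $M_a(x)$ is determined by membership of $x$ in the sets

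$$\operatorname{dom}f,\qquad\{f<g\},\qquad\{f=g\}\qquad(f,g\in S). \tag{2.11}$$

These are described by boundedly many polynomials of bounded degree. Testing their signs proves (1).

For (2), apply (F3) to these polynomials together with the $O(\log c)$ polynomials on the path to the node. Keep the cells which lie in the region of the node. There are $(\log c)^{O(1)}$ cells for each of $O(c^{d+\varepsilon/2})$ nodes. Every face is a union of the resulting cells. ∎

If faces are also to be subdivided along the boundaries of the domains of the minimizing functions, those boundaries can be added to (2.11). The bound is unchanged.

## III. TREES OF 2-CLASS TESTS

The tree of Chapter 2 uses auxiliary polynomials whose degree depends on $\varepsilon$. This chapter shows that they can be dispensed with for transitive systems, if only the number of nodes matters. Every node then discriminates between two classes, as in Gelfand's algorithm. The depth may be as large as $c-1$.

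### 3.1 Elimination Trees

Let the system be transitive, and let $\sigma$ be a permutation of the classes.

**Elimination Algorithm**

(i) Make $\sigma(1)$ the leader.

(ii) For $t=2,\dots,c$, compare $\sigma(t)$ with the leader at $x$. If $\sigma(t)$ wins, it becomes the leader.

(iii) Decide for the last leader.

Write this procedure as a binary tree. Delete the nodes with empty regions, and contract every node left with only one subnode. The result is the *elimination tree* $T_\sigma$. It decides for the winner everywhere.

Call $\sigma(t)$ a *record* at $x$ if it beats $\sigma(1),\dots,\sigma(t-1)$ there. The records are exactly the successive leaders. Hence $|T_\sigma|$ is the number of different sets of records as $x$ ranges over $\mathbb R^d$.

By (F1), any $n$ of the classes are ordered in at most

$$C_1n^{2d} \tag{3.1}$$

different ways as $x$ varies, where $C_1=C_1(d,q)$. Thus $|T_\sigma|\le C_1c^{2d}$. For a badly chosen $\sigma$ this order of magnitude is attained.

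**Example 3.1**

Let $c=2dn$ and $\tfrac14>\theta_1>\dots>\theta_n>0$. For $a=1,\dots,d$ in turn, list the discriminants $a-(x_a-i)^2$, $i=1,\dots,n$, followed by the constants $a-\theta_j$, $j=1,\dots,n$. The larger value wins.

Suppose $i<x_a<i+\tfrac12$. The last record among the quadratics of block $a$ is the $i$th. The $j$th constant of that block is a record exactly when $\theta_j<(x_a-i)^2$. The coordinates can be chosen independently, so there are at least $n^{2d}$ sets of records.

### 3.2 Elimination in Random Order

**Theorem 3.1**

Fix $d,q$ and $\varepsilon>0$. For every transitive pairwise system of complexity $q$, a uniformly random permutation $\sigma$ satisfies

$$E|T_\sigma|=O(c^{d+\varepsilon}). \tag{3.2}$$

**Proof**

Assume $c\ge2$. Let group 0 consist of $\sigma(1)$. For $1\le a\le\lceil\log c\rceil$, put $n_a=\min(c,2^a)$, and let group $a$ consist of the classes in positions $2^{a-1}<t\le n_a$. There are $k=\lceil\log c\rceil+1\le c$ groups. Set $K=\lceil(4d+1)\log c\rceil$. Call $\sigma$ *good* if, at every $x$, every record contends.

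Fix one linear order of the classes and one $a\ge1$. Suppose a record in group $a$ is beaten by $K$ classes of its group. By transitivity, those $K$ classes beat every class in the first $2^{a-1}$ positions. Hence the best $K$ classes in the first $n_a$ positions all belong to group $a$.

This is impossible if $n_a<K$. Otherwise the positions of the best $K$ classes form a uniformly random $K$-subset of $\{1,\dots,n_a\}$. Group $a$ occupies at most half of these positions, so the probability is at most $2^{-K}$. Summing over the groups and over the orders counted by (3.1), we obtain

$$\Pr\{\sigma\text{ is not good}\}\le C_1c^{2d}k2^{-K}\le C_1c^{-2d}. \tag{3.3}$$

The permutations which are not good therefore contribute at most $C_1^2$ to $E|T_\sigma|$.

Now fix a good $\sigma$. Theorem 2.1, with $\varepsilon/2$, partitions $\mathbb R^d$ into $O(c^{d+\varepsilon/2})$ regions. For each region there is a set $S$ of at most $CkK=O(\log^2c)$ classes which contains every record at every point of the region.

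At such a point, the records of the whole sequence are exactly the records of its subsequence $S$. Indeed, a class which is not a record of the whole sequence is beaten by an earlier record, and that record lies in $S$. The set of records is thus determined by the order of $S$ at $x$. By (3.1), each region contributes $O(\log^{4d}c)$ sets of records. Hence

$$|T_\sigma|=O(c^{d+\varepsilon/2}\log^{4d}c)=O(c^{d+\varepsilon}).\qquad∎$$

### 3.3 Linear Discriminants

For affine discriminants a smaller bound follows from earlier work. Kaplan, Ramos and Sharir [13] consider $c$ affine functions on $\mathbb R^d$ in general position, inserted in random order. They prove that the overlay of the diagrams of all the initial segments has expected complexity $O(c^{\lceil d/2\rceil}\log c)$. Different sets of records belong to different faces of this overlay. Thus

$$E|T_\sigma|=O(c^{\lceil d/2\rceil}\log c). \tag{3.4}$$

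General position is not needed for (3.4). Choose one point for each order of the classes that occurs. Replace $g_i$ by $g_i-i\eta$, with $\eta>0$ small, so that each of these orders becomes strict at its point. A sufficiently small generic perturbation preserves them all, and so cannot decrease $|T_\sigma|$ for any $\sigma$.

In particular, (3.4) holds for Gaussian classes with a common covariance.

## IV. LOWER BOUNDS

Chapters 2 and 3 gave the exponent $d$ in general and the exponent $\lceil d/2\rceil$ for linear discriminants. This chapter shows that neither can be lowered by any choice of tests of bounded complexity.

A terminal region far down a tree can be very complicated, so it is not enough to count the faces of the Bayes partition. We show that each corner of the partition is already visible in a logarithmic number of the tests on some path. Faces are also identified from tests along a path in the bounds of Yao and Rivest [19] and of Grigoriev, Karpinski and Yao [20].

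### 4.1 Corners and Terminal Nodes

Let $d\ge1$. A set $E\subset\mathbb R^d$ is *pointed at* $v$ if there are $u\in\mathbb R^d$ and $r>0$ such that

$$u\cdot(y-v)\ge|y-v|\qquad\text{for all }y\in E\text{ with }|y-v|<r. \tag{4.1}$$

A closed convex cone containing no line is pointed at its apex. A closed set is vacuously pointed at every point outside it.

A *tip* of $E$ is a point $v$ in the closure of $\operatorname{int}E$ at which $\operatorname{int}E$ is pointed.

**Lemma 4.1**

There is $C_2=C_2(d,q)$ such that an intersection $E$ of $t$ sets of complexity at most $q$ has at most $(t+2)^{C_2}$ tips.

**Proof**

Let $v$ be a tip. By continuity, (4.1) holds on the closure of $\operatorname{int}E$. Choose a rational vector $u'$ with $|u'-u|<1$. Then $v$ is the unique minimizer of $u'\cdot y$ on the part of this closure inside some ball with rational center and radius. Hence there are only countably many tips.

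The set of tips is defined by a first-order formula with boundedly many variables and $O(t+1)$ polynomials of bounded degree. By (F2) and (F1), it has $(t+2)^{O(1)}$ connected components. Being countable, each component is a single point. ∎

For Gaussian classes let $B_i=\{x:g_i(x)=\max_jg_j(x)\}$. A *corner* of the Bayes partition is a point at which every $B_i$ is pointed.

**Theorem 4.1**

Suppose the Bayes partition of a Gaussian problem has at least $V$ corners. If a tree $T$ has tests of complexity at most $q$ and attains the Bayes risk, then

$$V\le|T|\,(\log|T|+2)^{C_2}. \tag{4.2}$$

**Proof**

Since $T$ attains the Bayes risk, a terminal region labelled $i$ is contained in $B_i$ up to a set of Lebesgue measure zero.

At each nonterminal node, designate as *light* one subnode which has at most half of the terminal nodes below the parent. A path from the root enters at most $\log|T|$ light nodes. Each step of the path imposes a condition on $x$, namely membership in a test or in its complement. For a node $z$, let $E_z$ be the intersection of the conditions imposed by the steps into light nodes on the path to $z$.

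Fix a corner $v$. Say that a set is *present* if it has positive measure in every neighborhood of $v$. Starting at the root, move to the light subnode whenever its region is present, and to the other subnode otherwise. In the second case the region does not change near $v$, apart from a null set. By induction, the region of each node $z$ on this walk is present, and agrees with $E_z$ in a neighborhood of $v$ up to a null set.

Let $z$ be the terminal node reached, and let $i$ be its label. The set $E_z$ is present, and it differs from its interior by a null set because it is semialgebraic. So $v$ lies in the closure of $\operatorname{int}E_z$.

Near $v$, almost every point of $\operatorname{int}E_z$ belongs to $B_i$. Since $B_i$ is closed, every point of $\operatorname{int}E_z$ near $v$ belongs to $B_i$. As $B_i$ is pointed at $v$, it follows that $v$ is a tip of $E_z$.

Thus every corner is a tip of one of the $|T|$ sets $E_z$ with $z$ terminal. These sets do not depend on the corner. Lemma 4.1 gives (4.2). ∎

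### 4.2 Gaussian Classes

**Theorem 4.2**

Fix $d\ge1$ and $q$. For all sufficiently large $c$ the following hold.

(1) There are $c$ Gaussian classes in $\mathbb R^d$, with diagonal covariances, unit losses and suitable priors, such that every tree with tests of complexity at most $q$ which attains the Bayes risk has

$$|T|=\Omega\big(c^d/(\log c)^{C_2}\big). \tag{4.3}$$

(2) There are $c$ Gaussian classes with identity covariance, unit losses and equal priors, for which every such tree has

$$|T|=\Omega\big(c^{\lceil d/2\rceil}/(\log c)^{C_2}\big). \tag{4.4}$$

**Proof**

By (4.2), $|T|\ge V/(\log V+2)^{C_2}$. It is therefore enough to exhibit $\Omega(c^d)$ and $\Omega(c^{\lceil d/2\rceil})$ corners, respectively.

(1) Let $n=\lfloor(c-1)/d\rfloor$, and take the functions

$$h_0(x)=\tfrac19,\qquad h_{a,i}(x)=(x_a-i)^2\qquad(1\le a\le d,\ 1\le i\le n).$$

If necessary, add $h_{1,n+1},h_{1,n+2},\dots$ to bring their number to $c$. To each function $h$ associate the Gaussian density proportional to $\exp(-|x|^2-h(x))$, with prior proportional to the integral of this expression. The Bayes rule then selects the smallest $h$.

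Consider any of the $n^d$ points $v=(i_1+\tfrac13,\dots,i_d+\tfrac13)$ with $1\le i_a\le n$. Write $x=v+y$ and put $y_0=0$. Near $v$, only $h_0,h_{1,i_1},\dots,h_{d,i_d}$ can be smallest. Their values are $(\tfrac13+y_a)^2$, $a=0,\dots,d$. Their Bayes regions therefore agree near $v$ with the cones

$$\{y:y_a\le y_b\text{ for }b=0,\dots,d\},\qquad a=0,\dots,d.$$

None of these cones contains a line, so $v$ is a corner.

(2) Here the $B_i$ are the Voronoi cells of the means. The means can be chosen so that the Voronoi diagram has $\Omega(c^{\lceil d/2\rceil})$ vertices (Klee [21]). A vertex of the diagram is a vertex of every cell containing it, and hence is a corner. ∎

Since a tree of depth $h$ has at most $2^h$ terminal nodes, (4.3) also forces depth at least $d\log c-O(\log\log c)$. The coefficient $d$ in the depth bound of Corollary 2.1 is therefore optimal as well.

## V. CONCLUSIONS AND SUGGESTIONS FOR FURTHER WORK

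We close with the interpretation of the bounds and with the questions they leave open.

### 5.1 Conclusions

In fixed dimension, the $\binom c2$ rules of a pairwise system of bounded complexity can be combined in one tree whose size has exponent arbitrarily close to $d$. This is the exponent that only $c$ boundaries would produce. The reason is Lemma 2.1: among many classes, some contend in the same cells, and the boundaries between them can stand in for the classes themselves. The same argument bounds overlays of minimization diagrams in every dimension.

For Gaussian classes and tests of bounded complexity, the worst-case size of an exact Bayes tree has exponent $d$, or $\lceil d/2\rceil$ when the covariance is common. In both cases the exponent is attained by using the 2-class Bayes tests in random order.

These results concern large $c$. The constants supplied by Lemma 2.1 are very large, and no bound on construction time is claimed. The tests are in general not parallel to the measured coordinates. The lower bounds apply to trees which attain the Bayes risk exactly.

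### 5.2 Suggestions for Further Work

(1) The factor $c^\varepsilon$ might be replaceable by a power of $\log c$. By the present method this would need, among other things, a much smaller $c_0$ in Lemma 2.1.

(2) If the 2-class rules are half-spaces but are not transitive, Corollary 2.1 still uses nonlinear tests. For linear tests alone, the bounds above place the exponent only between $\lceil d/2\rceil$ and $2d$.

(3) It remains to determine how the size decreases when a prescribed excess risk is allowed, and how it behaves when $d$ grows with $c$.

## GLOSSARY OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $c$, $d$ | number of classes; dimension |
| $q$ | bound on the number and degree of the polynomials describing a set |
| $\lvert T\rvert$, $R(T)$ | number of terminal nodes of $T$; risk of $T$ |
| $\mu_i,\pi_i,\ell_i$ | distribution, prior and loss of class $i$ |
| $H_{ij}$, $r_{ij}$ | set on which $i$ beats $j$; risk of this rule |
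| $Z_{ij}$ | zero set containing the boundary of $H_{ij}$ |
| $k$ | bound on the number of groups |
| $K$ | a class contends if it has fewer than $K$ losses in its group |
| $N(\Delta)$ | number of classes contending in $\Delta$ |
| $w$ | weighting of the pairs in Lemma 2.1 |
| $M_a(x)$ | minimizing members of the family $F_a$ at $x$ |
| $T_\sigma$ | elimination tree for the permutation $\sigma$ |
| $g_i$, $B_i$ | discriminant and closed Bayes region of class $i$ |
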